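# The Price of Model Clipping in Federated Learning: Tight Bounds under Client-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level differential privacy in Federated Learning (FL) requires a norm bound on what each client sends. The bound is enforced by clipping either the local model or its difference from the global model. Zhang et al. (2021) argued against model clipping with a problem whose solution lies outside the clipping ball. This leaves open how model clipping performs once its threshold is tuned.

We answer this question for smooth nonconvex losses in high dimension, with Gaussian noise calibrated to the threshold. For $N$ clients and $d$ parameters, let $\rho\asymp\sqrt{d\ln(1/\delta)}/(N\epsilon)$. Difference clipping reaches squared gradient norm $O(\rho)$. We prove that the best rate of model clipping is $\Theta(\rho^{2/3})$. The lower bound holds for every server optimizer when clients run gradient descent with stepsize at most the inverse smoothness. It also holds for every stateless local solver when the server averages. Thresholds, noise levels and client sampling may all be adaptive. Finally, we show that keeping $B$ bits per parameter between rounds divides the required number of clients by $\Theta(2^B)$, until the guarantee of difference clipping is reached.

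## 1 Introduction

There are two standard ways to give FedAvg client-level differential privacy (DP). *Model clipping* [2] projects each local model onto a ball before the models are averaged and perturbed. *Difference clipping* [3] does the same to the change made during the round, and so must record the model at which the round began.

Zhang, Chen, Hong, Wu and Yi [1] compared the two. They proved that difference clipping attains squared gradient norm $\tilde O(\sqrt d/(N\epsilon))$ on smooth nonconvex losses. For model clipping, they showed that every fixed threshold fails on some quadratic problem [1, Claim 2.1]. That example involves no noise, and a larger threshold solves it. It therefore does not decide whether their rate extends to model clipping, or whether the starting model really has to be recorded.

A rough calculation suggests an answer. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\alpha$ the target gradient norm, and put $K=L\Delta/\alpha^2$. A model may have to travel a distance $\Delta/\alpha$ and be positioned to within $\alpha/L$. The clipping threshold must then be $K$ times the norm of the noise. Paying for this in $K$ rounds takes a privacy budget of order $K^3$.

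This calculation is not a proof. An algorithm could make its progress in many cheap and noisy rounds, average the noise away at the server, or let the clients repair the model locally. We construct a problem on which none of this helps.

**Contributions.** Our lower bounds use the assumptions and noise calibration of [1]. They allow a number of gradient evaluations that is exponential in $d/(K\ln K)$.

**1)** We show that FedAvg with model clipping needs $\Omega(K^{3/2}\sqrt{d\ln(1/\delta)}/\epsilon)$ clients. The server is arbitrary, and local stepsizes can be as large as $1/L$ however many local steps are taken.

**2)** We prove the same bound for arbitrary local solvers when the server broadcasts the noisy average. If $B$ further bits per parameter are carried between rounds, the bound drops by a factor of only $2^B$.

**3)** We match both bounds up to absolute constants. Thus the rate of model clipping is $\Theta(\rho^{2/3})$, and each bit of memory per parameter halves the number of clients until the guarantee of difference clipping is reached.

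We know of no earlier lower bound that separates the privacy–utility trade-offs of the two strategies when both are tuned.

### 1.1 Preliminaries & Related Work

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $N\ge3$. The initial model is the origin, which is the center of the clipping ball. Let $\mathcal F$ be the class of problems satisfying, for all $i,x,x'$,

$$
\begin{aligned}
\|\nabla f_i(x)-\nabla f_i(x')\|&\le L\|x-x'\|, & f(0)-\inf f&\le\Delta,\\
\|\nabla f_i(x)-\nabla f(x)\|&\le\sigma_g, & \|\nabla f_i(x)\|&\le G.
\end{aligned}
$$

Gradients are exact, so these are the assumptions of [1, Theorem 3.1] with $\sigma_l=0$.

**Definition 1.1.** An algorithm is *$\alpha$-accurate* if, on every problem in $\mathcal F$, its output satisfies $\|\nabla f(\hat x)\|\le\alpha$ with probability at least $3/4$.

Write $\mathrm{clip}(x,c)=cx/\max\{c,\|x\|\}$. In round $t$, each client in a nonempty set $\mathcal P_t$ computes a vector $x_i^t$, and the server receives

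$$
a^t=\frac1{|\mathcal P_t|}\sum_{i\in\mathcal P_t}\mathrm{clip}(x_i^t,c_t)+z^t,\qquad z^t\sim\mathcal N(0,s_t^2I),\tag{1}
$$

where the noise is drawn afresh in each round. We require every run to respect the *privacy budget*

$$
\sum_t\gamma_t\le\frac1{\rho^2},\qquad\text{where}\quad\gamma_t=\frac{c_t^2}{ds_t^2},\quad\rho=\frac{\sqrt{\kappa d\ln(1/\delta)}}{N\epsilon},\tag{2}
$$

and $\kappa$ is an absolute constant. For constant $c_t$ and $s_t$, this is the calibration of [1, Theorem 3.2]. Section 3.2 relates it to $(\epsilon,\delta)$-DP.

*Clipping in FL.* Wei et al. [2] analyze model clipping with a proximal local solver, assuming convexity and the Polyak–Łojasiewicz condition. Difference and gradient clipping are analyzed in [1, 4, 5, 6]. Koloskova et al. [5] give tight bounds on the clipping bias. Our problem remains hard when the threshold is so large that there is no bias at all.

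*Limits of private optimization.* Variance reduction improves the squared gradient norm to $\tilde O(\rho^{4/3})$ [7, 8]. Lower bounds for all private algorithms, such as the bound of order $\rho^2$ in [7] and the federated bounds in [9, 10], apply to both clipping strategies and so cannot separate them. Epasto et al. [11] prove memory lower bounds for user-level DP in streaming problems, where the obstacle is remembering which users contribute too often.

*Proof techniques.* Chain functions for nonconvex lower bounds are due to Carmon et al. [12], and Arjevani et al. [13] use a smooth gate to select the active link. Giving odd and even links to different machines comes from Arjevani and Shamir [14]; see [15] for the nonconvex case. Hiding the links at random follows Woodworth and Srebro [16]. One step of our argument is a form of the converse for the Gaussian channel [17]. Clipping around a coarse estimate appears in [18, 19].

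## 2 Model Clipping Issues in FL

We first specify the algorithms that the lower bounds cover, and then construct the hard problem.

### 2.1 Arbitrary Servers versus Arbitrary Local Solvers

An algorithm runs for at most $T$ rounds. In each round, a client makes at most $Q$ queries to $(f_i,\nabla f_i)$. Put $n=NTQ$. Algorithms are defined, and obey these limits, for all smooth losses. All parties may use a shared random seed.

1. **Any-server algorithms.** The server chooses a broadcast point $x^t$, a stepsize $\eta_t\in(0,1/L]$, a number of steps $Q_t\le Q$, and $\mathcal P_t,c_t,s_t$. These choices and the output are arbitrary functions of the earlier aggregates. The vector $x_i^t$ is the result of $Q_t$ gradient steps on $f_i$ from $x^t$.

2. **Any-solver algorithms with $B$ bits**, for an integer $B\ge0$. The broadcasts are $x^0=0$ and $x^{t+1}=a^t$. The vector $x_i^t$ is computed by an arbitrary procedure, depending on $i$ and $t$, that reads $x^t$, a string of $Bd$ bits, and the answers to its queries in this round. The clients' strings, the choices $\mathcal P_t,c_t,s_t$, and the output are arbitrary functions of everything that happened in earlier rounds. The pairs $(c_t,s_t)$ come from a fixed list of at most $2^d$ pairs.

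The first family includes server stepsizes, momentum, adaptive server optimizers and iterate averaging. The second includes proximal solvers, line searches and arbitrary encodings of the local model. Its strings model memory at the server or at the clients. The finite list only prevents an algorithm from storing a model in the digits of its threshold.

The two freedoms cannot be granted together. Otherwise clients could send their differences and the server could add them back, which is difference clipping.

### 2.2 A Hard Problem

The problem has $k$ hidden *keys* that must be found in order. Two groups of clients hold alternate *hints* to the keys. The hints are visible only near a *site* at distance about $k$ from the origin, and only a third group knows where the site is.

**Building blocks.** Fix a nonincreasing $C^\infty$ function $\theta$ with $\theta=1$ on $(-\infty,0]$ and $\theta=0$ on $[1,\infty)$. For $b\in\{3,20,\infty\}$, define

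$$
\psi_b(r)=\int_0^r(1-\theta(2t-1))\,\theta(t-b)\,dt,
$$

where $\theta(-\infty)=1$. Then $\psi_b=0$ on $(-\infty,\frac12]$, $0\le\psi_b'\le1$, and $\psi_b'=1$ on $[1,b]$. Moreover, $\psi_b$ is convex on $(-\infty,b]$ and constant on $[b+1,\infty)$.

In any dimension, let $V(y)=\psi_\infty(\|y\|-8)$, a convex function. For $\|v\|\le8$ and $y\ne v$,

$$
\Big\langle\nabla V(y),\frac{y-v}{\|y-v\|}\Big\rangle\ge
\begin{cases}0&\text{always},\\ 1/5&\text{if }\|y-v\|\ge20.\end{cases}\tag{3}
$$

Indeed, the left side is at least $\psi_\infty'(\|y\|-8)\,(\|y\|-8)/\|y-v\|$, and $\|y\|-8\ge\|y-v\|-16$.

**Coordinates.** Assume that

$$
k\ge400,\qquad m=\lceil\log_2(20k(n+1))\rceil,\qquad km\log_2k\le d.\tag{4}
$$

Write $x=(u,y_1,\dots,y_k)$, with $y_j\in\mathbb R^m$ and $u\in\mathbb R^{d_0}$, where $d_0=d-km$. Let $u_1$ be the first coordinate of $u$. The parameters of the problem are:

- a site $w\in\mathbb R^{d_0}$ with $\|w\|\le k$;
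- offsets $e_1,\dots,e_k\in\mathbb R^{d_0}$ of norm at most $8$;
- keys $v_1,\dots,v_k\in\mathbb R^m$ of norm at most $8$.

Put $r_j=\|y_j-v_j\|$, $p_j=\|u-w-e_j\|$ and $Z_j=\sum_{l<j}(1-\theta(r_l-1))$.

**Hints.** With $A_0=1+21\|\theta'\|_\infty$, define

$$
H_j=\theta(Z_j)\big(1-\theta(r_j-2)\big)\Big[\theta(p_j-1)\,\psi_{20}(r_j)+A_0\big(\psi_{20}(p_j)-\psi_{20}(21)\big)\Big].
$$

The first two factors switch $H_j$ on when $v_j$ is the first missing key. The bracket pulls $u$ to $w+e_j$, and only there does it pull $y_j$ to $v_j$. The function $H_j$ and all its derivatives vanish unless

$$
r_l<2\ \text{ for all }l<j,\qquad r_j>2,\qquad p_j<21.\tag{5}
$$

At any point, (5) holds for at most one $j$.

Each factor of $H_j$ has its value, gradient and Hessian bounded by absolute constants. For the radial functions, this holds because their profiles are bounded, have bounded derivatives, and are constant on $[0,\frac12]$.

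For $\theta(Z_j)$, let $q(r)=1-\theta(r-1)$. Since $q\ge0$, we have $q'^2\le2\|q''\|_\infty q$, and hence $\|\nabla Z_j\|^2\le2\|q''\|_\infty Z_j$. The Hessian of $Z_j$ is block diagonal with bounded blocks. Finally, $\theta'$ and $\theta''$ vanish when $Z_j\ge1$.

Consequently, one absolute constant $C_0$ bounds the value, gradient norm and Hessian operator norm of $5\sum_{j\in J}H_j$ for every $J\subseteq\{1,\dots,k\}$.

**Clients.** Set $A=C_0+5$ and $D=C_0+1000A$, and let

$$
S=\sum_{j=1}^kS_j(y_j),\qquad S_j(y_j)=A\big[\psi_3(r_j)+V(y_j)\big].
$$

Let $N_1=\lfloor N/3\rfloor$ and $\omega=N/N_1\le5$. The losses are

$$
F_i=\begin{cases}
S-Du_1+\omega\sum_{j\text{ odd}}H_j&\text{for }N_1\text{ clients},\\[2pt]
S-Du_1+\omega\sum_{j\text{ even}}H_j&\text{for }N_1\text{ other clients},\\[2pt]
S+\dfrac{2N_1Du_1+5NV(u-w)}{N-2N_1}&\text{for the rest}.
\end{cases}\tag{6}
$$

Their average is $F=S+5V(u-w)+\sum_jH_j$.

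**Claim 2.1.** *There is an absolute constant $C_1\ge2D$ with the following properties. The function $S$ and every $F_i$ are $C_1$-smooth, and*

$$
\|\nabla F_i\|\le C_1\sqrt k,\qquad\|\nabla F_i-\nabla F\|\le C_1,\qquad F(0)-\inf F\le C_1k.
$$

*Moreover, $\|\nabla F(x)\|\ge1$ whenever $r_k>3$.*

**Proof.** The function $S$ has a bounded block-diagonal Hessian, and $\|\nabla S\|\le2A\sqrt k$. Each $F_i-S$ has its gradient and Hessian bounded by absolute constants. Also $F\ge-C_0$ and $F(0)\le4Ak+5k+C_0$. This gives the stated upper bounds.

Now let $r_k>3$. If some $r_l\in[1,3]$, then by (3) the derivative of $F$ in block $l$ along $(y_l-v_l)/r_l$ is at least $A-C_0\ge1$.

Otherwise, let $j$ be the first index with $r_j>3$, so that $r_l<1$ for all $l<j$. Near $x$, the hint $H_j$ equals its bracket and all other hints vanish. There are two cases.

- Suppose $p_j\ge1$, and differentiate in $u$ along $(u-w-e_j)/p_j$. The hint contributes $\theta'(p_j-1)\psi_{20}(r_j)+A_0\psi_{20}'(p_j)$. This is at least $1$ if $p_j\le20$ and is nonnegative otherwise. By (3), the contribution of $5V(u-w)$ is nonnegative, and is at least $1$ if $p_j\ge20$.
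- Suppose $p_j<1$, and differentiate in $y_j$ along $(y_j-v_j)/r_j$. The hint contributes $\psi_{20}'(r_j)\ge0$, which equals $1$ if $r_j\le20$. By (3), the contribution of $S_j$ is nonnegative, and is at least $1$ if $r_j\ge20$. ∎

A point *touches* key $j$ if $r_j<4$. A query *reads* key $j$ if it is made by a client holding $H_j$, and it has $p_j<2$ and $r_l<2$ for all $l<j$. Let $\pi_j$ be the first round in which a query touches key $j$, and $\tau_j$ the first round in which a query reads it. Either time may be infinite.

**Claim 2.2.** *Fix $w$ and the offsets, and draw the keys independently and uniformly from the ball of radius $8$. For any algorithm of Section 2.1, the following both hold with probability at least $19/20$:*

*(i) $\pi_j\ge\tau_j$ for all $j$;*

*(ii) if $\|\nabla F(\hat x)\|<1$, then $\tau_1<\tau_2<\dots<\tau_k<\infty$.*

**Proof.** Fix $j$ and modify (6) in three ways. Replace $\psi_3(r_j)$ by $\psi_3(4)$, delete $H_l$ for $l>j$, and replace $H_j$ by $\theta(Z_j)A_0(\psi_{20}(p_j)-\psi_{20}(21))$. The modified losses do not depend on $v_j$. A query that neither touches nor reads key $j$ receives the same answer from the original and the modified loss.

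Run the algorithm on both problems with the same seed and the same standardized noise. The modified run produces at most $n+1$ points, namely its queries and its output, and they are independent of $v_j$. Each touches key $j$ with probability at most $2^{-m}$. So, with probability at least $1-k(n+1)2^{-m}\ge19/20$, no such touch occurs for any $j$.

On this event, induction over the queries shows three things:

- The two runs agree in all rounds before $\tau_j$.
- In round $\tau_j$, they agree for every client that does not hold $H_j$.
- If $\tau_j=\infty$, their outputs agree.

The first statement gives (i). For (ii), Claim 2.1 shows that $\hat x$ touches key $k$, so $\tau_k<\infty$. A query that reads key $j+1$ touches key $j$, and it is made by a client that does not hold $H_j$. Hence $\tau_{j+1}<\infty$ implies $\tau_j<\tau_{j+1}$. ∎

*Remark 1.* Claim 2.2 only counts rounds. The main task is to show that a typical key also uses up an amount of order $k^2$ of the budget (2). Against an arbitrary server we hide the offsets, each of which changes a clipped model by only $O(c_t/k)$. Against an arbitrary solver we hide the site, which must then be sent to the hint holders again for every key. The terms $Du_1$ cancel in $F$. They carry gradient descent past the site, which makes long local runs useless.

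## 3 Convergence Analysis of Model Clipping

This section states the lower bounds and a matching algorithm, and then converts them into numbers of clients. The three theorems are proved in the Appendix.

### 3.1 Convergence Analysis

Let $C$ be a sufficiently large absolute constant, and recall that $K=L\Delta/\alpha^2$. The lower bounds assume

$$
K\ge C,\qquad G\ge\sqrt{L\Delta},\qquad\sigma_g\ge C\alpha,\qquad d\ge CK\ln K\,\ln(Kn).\tag{7}
$$

If $G<\sqrt{L\Delta}$, they apply with $G^2/L$ in place of $\Delta$, which leaves the exponent of $\alpha$ unchanged.

**Theorem 3.1 (Any server).** *Assume (7) and $1/\rho\le K^{3/2}/C$. For every any-server algorithm satisfying (2), there is a problem in $\mathcal F$ on which $\Pr[\|\nabla f(\hat x)\|\le\alpha]\le1/4$.*

**Theorem 3.2 (Any solver).** *Assume (7), $2^B\le K/C$ and $1/\rho\le2^{-B}K^{3/2}/C$. For every any-solver algorithm with $B$ bits satisfying (2), there is a problem in $\mathcal F$ on which $\Pr[\|\nabla f(\hat x)\|\le\alpha]\le1/4$.*

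Taking $\hat x$ to be a uniformly random broadcast gives $\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\ge\frac34\alpha^2$. This is the criterion in which [1] states its rate.

The matching algorithm clips around a quantized copy of the model. Let $\mathcal G$ be a set of at most $2^{Bd}$ points such that every point of norm at most $R$ is within $3R2^{-B}$ of $\mathcal G$. For $B\le1$, take $\mathcal G=\{0\}$. For $B\ge2$, such a set exists because a ball of radius $R$ can be covered by $(1+2R/r)^d$ balls of radius $r$.

> **Algorithm 1: Anchored FedAvg**
>
> Initialize $x^0=0$ and $o^{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Every client receives $x^t$ and the index of the previous anchor $o^{t-1}$.
> 2. It forms the model $\bar x^t=o^{t-1}+x^t$ and the new anchor $o^t$, the nearest point of $\mathcal G$, with ties broken by a fixed rule.
> 3. It computes $x_i^t=\bar x^t-\eta\,\mathrm{clip}(\nabla f_i(\bar x^t),3\sigma)-o^t$.
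> 4. The server sets $x^{t+1}=a^t$, using (1) with threshold $c$ and noise level $s$.
>
> Output $\bar x^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Theorem 3.3 (Convergence of Anchored FedAvg).** *Let $K\ge1$, and let $\sigma\ge\alpha$ be any bound on $\|\nabla f_i-\nabla f\|$ over $\mathcal F$. Set*

$$
T=\lceil300K\rceil,\quad\eta=\frac1{5L},\quad s^2=\frac{\Delta}{LTd},\quad R=30\sqrt{\frac{T\Delta}L},\quad c=\frac{3R}{2^B}+3\eta\sigma.
$$

*Then Algorithm 1 is an $\alpha$-accurate any-solver algorithm with $B$ bits, and*

$$
\sum_t\gamma_t=\underbrace{O(4^{-B}K^3)}_{\text{sending the model}}+\underbrace{O(K\sigma^2/\alpha^2)}_{\text{sending the update}}.\tag{8}
$$

*Difference clipping with one local step, the same $T,\eta,s$, and threshold $3\eta\sigma$ is also $\alpha$-accurate, and it uses only the second term.*

The last statement is of a known type [5, 6] and is included for comparison. When $B=0$ and $\sigma=2G$, the anchor is zero and the gradient clipping in step 3 is inactive. Algorithm 1 is then ordinary FedAvg with model clipping, which belongs to both families of Section 2.1.

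### 3.2 Differential Privacy Guarantee

We use three facts about zero-concentrated DP (zCDP) from [20]:

- A Gaussian mechanism with sensitivity $h$ and variance $s^2$ is $h^2/(2s^2)$-zCDP.
- These parameters add under adaptive composition.
- $\xi$-zCDP implies $(\xi+2\sqrt{\xi\ln(1/\delta)},\delta)$-DP.

In Algorithm 1, the anchors are functions of earlier aggregates, and replacing one client moves the average by at most $2c/N$. The algorithm is therefore $(2d\sum_t\gamma_t/N^2)$-zCDP. Under (2) with $\kappa=18$, it is client-level $(\epsilon,\delta)$-DP for all $\epsilon\le\ln(1/\delta)$.

The sum in (2) is the right quantity when privacy rests on clipping alone. With full participation and a fixed schedule, a client that changes every message from $c_te$ to $-c_te$, for a unit vector $e$, shifts the transcript by exactly $2\sqrt{d\sum_t\gamma_t}/N$ standard deviations.

**Corollary 3.4 (Number of clients).** *Assume (7), $G\le L\Delta/\alpha$ and $2^B\le L\Delta/(\alpha\sigma_g)$. In units of $\sqrt{d\ln(1/\delta)}/\epsilon$, the number of clients required for $\alpha$-accuracy under (2) is as follows.*

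| Algorithms | Number of clients |
|---|---|
| Model clipping, any server | $\Theta(K^{3/2})$ |
| Model clipping, any solver with $B$ bits | $\Theta(2^{-B}K^{3/2})$ |
| Difference clipping | $O(K^{1/2}\sigma_g/\alpha)$ |

**Proof.** The lower bounds are Theorems 3.1 and 3.2, since $2^B\le K\alpha/\sigma_g\le K/C$. For the upper bounds, apply Theorem 3.3 with $B=0$ and $\sigma=2G$ in the first row, and with $\sigma=\sigma_g$ in the other two. In the first two rows, the hypotheses make the first term of (8) dominate. ∎

These algorithms have $n=O(NK)$. For fixed $(\epsilon,\delta)$, they meet the dimension condition in (7) once $d$ exceeds a constant multiple of $K\ln^2K$.

**Discussion.**

**1)** Solving for $\alpha$, the best squared gradient norm of model clipping is $\Theta(L\Delta\rho^{2/3})$. The rate $O(\rho)$ of [1] therefore cannot be extended to model clipping. In the other direction, the non-convergence in [1, Claim 2.1] disappears with tuning, and no worst-case lower bound larger than this order is possible.

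**2)** Similar clients help difference clipping but not model clipping. The hard problem has heterogeneity $O(\alpha)$. At that level, the normalized number of clients is $O(K^{1/2})$ for difference clipping and $\Theta(K^{3/2})$ for model clipping.

**3)** Recording the starting model, which [1] lists as a cost of difference clipping, is unavoidable. An any-solver algorithm needs $\log_2(L\Delta/(\alpha\sigma_g))-O(1)$ bits per parameter to match the last row of the table, and this many bits suffice.

## 4 Conclusion

On smooth nonconvex problems in high dimension, tuned model clipping has rate $\Theta(\rho^{2/3})$. Neither a better server nor a better stateless local solver improves it alone. Memory closes the gap to difference clipping, at a factor of two in clients for each bit per parameter. The lower bounds concern independent Gaussian noise calibrated as in (2). They do not determine the rates for convex losses, in low dimension, or with noise correlated across rounds.

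## References

[1] X. Zhang, X. Chen, M. Hong, Z. S. Wu, J. Yi. Understanding clipping for federated learning: Convergence and client-level differential privacy. arXiv:2106.13673, 2021.

[2] K. Wei et al. Federated learning with differential privacy: Algorithms and performance analysis. *IEEE Trans. Inf. Forensics Secur.*, 2020.

[3] R. Geyer, T. Klein, M. Nabi. Differentially private federated learning: A client level perspective. arXiv:1712.07557, 2017.

[4] R. Das, A. Hashemi, S. Sanghavi, I. Dhillon. On the convergence of differentially private federated learning on non-Lipschitz objectives, and with normalized client updates. arXiv:2106.07094, 2021.

[5] A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

[6] X. Yang, H. Zhang, W. Chen, T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033, 2022.

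[7] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[8] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

[9] A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

[10] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.

[11] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

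[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[14] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[15] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[17] C. E. Shannon. Communication in the presence of noise. *Proc. IRE*, 1949.

[18] S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

[19] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

[20] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

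## A Appendix

### A.1 Rescaling

Let $k=\lfloor K/(4C_1^2)\rfloor$ and $\lambda=2\alpha C_1/L$, and define $f_i(x)=2\alpha\lambda F_i(x/\lambda)$. By Claim 2.1, this problem has:

- smoothness $2\alpha C_1/\lambda=L$;
- initial gap at most $4\alpha^2C_1^2k/L\le\Delta$;
- gradient norms at most $2\alpha C_1\sqrt k\le\sqrt{L\Delta}$;
- heterogeneity at most $2C_1\alpha$.

For large $C$, condition (7) implies that the problem lies in $\mathcal F$ and that (4) holds.

Divide all points, thresholds and noise levels by $\lambda$. This turns an algorithm for $(f_i)$ into one for $(F_i)$ with the same values $\gamma_t$. A stepsize at most $1/L$ becomes a stepsize at most $1/C_1$. The event $\|\nabla f(\hat x)\|\le\alpha$ implies that the rescaled output has $\|\nabla F\|<1$, which we call *success*.

It suffices to bound the probability of success by $1/4$ for random parameters, because some fixed choice of parameters then satisfies the same bound. The keys are always drawn as in Claim 2.2.

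### A.2 Proof of Theorem 3.1

Take $w=(k,0,\dots,0)$. Draw the offsets independently and uniformly from the ball of radius $8$ in the hyperplane $\{u_1=0\}$. We first show that local steps cannot amplify a hint.

**Claim A.1.** *For $J\subseteq\{1,\dots,k\}$, let $\Phi_J=S-Du_1+\omega\sum_{j\in J}H_j$. Run gradient descent on $\Phi_J$ and on $\Phi_\emptyset$ from the same point, with stepsize $\eta\le1/C_1$. Then $u_1$ increases along both runs. After any number of steps, the two $u$-components are within distance $1$, and the two iterates are within distance $30$.*

**Proof.** Each step increases $u_1$ by at least $\eta(D-C_0)=1000A\eta$ and by at most $\eta(D+C_0)\le1$.

Call the steps of the $\Phi_J$ run that start with $|u_1-k|<29$ the *window*. These steps are consecutive, and their stepsizes sum to

$$
\ell\le\frac{59}{1000A}<\frac1{16A}.
$$

By (5), the hints vanish at all other steps. In particular, the runs coincide until the window begins. Since $\nabla_u\Phi_\emptyset$ is constant, their $u$-components always differ by at most $C_0\ell\le1$.

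During the window, each block $y_l$ of either run moves a total distance of at most $(2A+C_0)\ell<1/5$. Call block $l$ *near* if $r_l\le5/2$ when the window begins, and *far* otherwise. Let $\Psi_l(y)=y-\eta\nabla S_l(y)$.

*Near blocks.* On the ball $\{r_l\le3\}$, the function $S_l$ is convex and $C_1$-smooth, and $\nabla S_l(v_l)=0$. Thus $\Psi_l$ is nonexpansive on this ball and maps it into itself. Both runs stay in the ball during the window, and therefore also afterwards. The difference between the runs, taken jointly over all near blocks, is at most the accumulated hint displacement $C_0\ell\le1$.

*Far blocks after the first.* Let $j_0$ be the first far block, if there is one. It has $r_{j_0}>2$ throughout the window, so $H_j$ vanishes there for all $j>j_0$. The remaining hints do not involve blocks after $j_0$. All later far blocks are therefore identical in the two runs.

*The first far block.* Its two copies are within distance $1$ until the window ends, and afterwards both follow $\Psi_{j_0}$. Outside the ball $\{\|y\|\le12\}$, this map moves points radially inward by $\eta A$, so it does not increase the distance between two such points. The ball of radius $13$ is invariant, because every step has length at most $2A\eta\le1$. When either copy first lies in the ball of radius $12$, both lie in the ball of radius $13$, and they stay there. Their distance thus never exceeds $26$.

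The total distance is at most $1+1+26\le30$. ∎

Fix $j\in\{2,\dots,k\}$. Condition on the seed, the keys and all offsets other than $e_j$. Define the *reference problem* by deleting $H_j$ from (6). It does not depend on $e_j$.

**Step 1: a round reveals little about $e_j$.** Fix the server's choices in round $t$, and compare the true and reference problems. Only clients holding $H_j$ are affected. For such a client, the two local runs agree up to and including the first query at which $\nabla H_j\ne0$. By (5), that query touches key $j-1$ and has $u_1>k-29\ge k/2$. This has two consequences.

(a) Whether key $j-1$ is touched in the round is the same for both problems. If it is not touched, the laws of $a^t$ are the same.

(b) By Claim A.1, a client's two final models $x,x'$ are either equal, or satisfy $\|x-x'\|\le60$ and $\|x\|\ge k/2$.

In the second case of (b), put $M=\max\{c_t,\|x\|\}$ and $M'=\max\{c_t,\|x'\|\}$. Then

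$$
\frac{\|\mathrm{clip}(x,c_t)-\mathrm{clip}(x',c_t)\|}{c_t}
\le\frac{\|x-x'\|}M+\frac{\|x'\|\,|M-M'|}{MM'}
\le\frac{2\|x-x'\|}M\le\frac{240}k.
$$

The two laws of $a^t$ are Gaussians with covariance $s_t^2I$ whose means differ by at most $240c_t/k$. Their Kullback–Leibler divergence is therefore at most

$$
\tfrac12(240/k)^2\,d\,\gamma_t.\tag{9}
$$

**Step 2: reading key $j$ requires locating $e_j$.** Let $\bar u^t$ be the projection of the $u$-component of $x^t$ onto $\{u_1=0\}$. Under $\Phi_\emptyset$, the component $u$ moves only along the first axis. A query that reads key $j$ has $\|u-w-e_j\|<2$. By Claim A.1, if key $j$ is read in round $t$, then

$$
\|\bar u^t-e_j\|<3.\tag{10}
$$

**Step 3: the cost of one key.** Put $\Gamma=(k/2000)^2$. Stop the algorithm in the first round $t\ge\pi_{j-1}$ for which $\sum_{t'=\pi_{j-1}}^t\gamma_{t'}>\Gamma$, after $x^t$ is chosen and before $a^t$ is released. By (a), this rule is the same function of the released aggregates for both problems.

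Let $P$ and $P'$ be the joint laws of $e_j$ and the stopped transcript, for the true and reference problems respectively. By (a), rounds before $\pi_{j-1}$ contribute nothing to the divergence. The chain rule and (9) give

$$
\mathrm{KL}(P\|P')\le\tfrac12(240/k)^2d\,\Gamma\le d/100.
$$

Let $\mathcal E_j$ be the event that (10) holds for some broadcast of the stopped run. Under $P'$, the broadcasts are independent of $e_j$. By (4), we have $T\le2^m\le2^{d/5}$ and $d_0-1\ge d/2$. Hence

$$
P'(\mathcal E_j)\le T(3/8)^{d_0-1}\le e^{-d/4}.
$$

The data-processing inequality for the indicator of $\mathcal E_j$ gives $P(\mathcal E_j)\ln(1/P'(\mathcal E_j))\le\mathrm{KL}(P\|P')+\ln2$. Since $d\ge400$,

$$
P(\mathcal E_j)\le\frac{d/100+\ln2}{d/4}\le\frac1{20}.
$$

This bound also holds after removing the conditioning. By Step 2, $\mathcal E_j$ occurs whenever $\tau_j<\infty$ and $\sum_{\pi_{j-1}\le t<\tau_j}\gamma_t\le\Gamma$.

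**Step 4: adding the costs.** By Markov's inequality, with probability at least $9/10$, fewer than half of $\mathcal E_2,\dots,\mathcal E_k$ occur. Suppose that this happens, that the conclusions of Claim 2.2 hold, and that the algorithm succeeds.

Then the intervals $[\tau_{j-1},\tau_j)$ are finite and disjoint, and $\pi_{j-1}\ge\tau_{j-1}$. On more than half of them, the $\gamma_t$ sum to more than $\Gamma$. Thus $\sum_t\gamma_t>(k-1)\Gamma/2$.

For large $C$, this contradicts (2) together with $1/\rho\le K^{3/2}/C$. The probability of success is therefore at most $1/10+1/20<1/4$. ∎

### A.3 Proof of Theorem 3.2

Set all offsets to zero, and draw $w$ uniformly from the ball of radius $k$ in $\mathbb R^{d_0}$. Put $\Gamma=(2^{-B}k/400)^2$. For large $C$, the assumption $2^B\le K/C$ gives $\Gamma\ge1$.

Call round $t$ *cheap* if $t=0$ or $\gamma_{t-1}\le\Gamma$. We show that it is unlikely that any key is read in a cheap round. In Steps 1 and 2, we condition on the seed and the keys.

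**Step 1: a broadcast leads to few sites.** Fix $t$ and $x\in\mathbb R^d$. Consider all queries that any client, given any string of $Bd$ bits, would make in round $t$ if it received $x$ and its loss were $S-Du_1$. There are at most $NQ2^{Bd}$ such queries, and they do not depend on $w$.

Let $W_t(x)$ be the union of the open balls of radius $21$ around their $u$-components. Since $k^{km}\le2^d$ by (4),

$$
\Pr_w[w\in W_t(x)]\le NQ2^{Bd}(21/k)^{d_0}\le NQ\,(42\cdot2^B/k)^d.\tag{11}
$$

If a key is read in round $t$, then some hint holder makes a query with $\|u-w\|<21$ in that round. By (5), all its answers in that round before its first such query agree with $S-Du_1$. Hence $w\in W_t(x^t)$.

**Step 2: a cheap broadcast cannot identify the site.** Let $\|\mu\|\le c$ and $\gamma=c^2/(ds^2)$. Young's inequality gives

$$
\|x-\mu\|^2\ge\frac{\|x\|^2}{1+\gamma}-\frac{c^2}\gamma=\frac{\|x\|^2}{1+\gamma}-ds^2.
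$$

So the density of $\mathcal N(\mu,s^2I)$ is at most $(e(1+\gamma))^{d/2}\nu_{c,s}$, where $\nu_{c,s}$ is the density of $\mathcal N(0,(1+\gamma)s^2I)$. When $\gamma\le\Gamma$, the factor is at most $(2e\Gamma)^{d/2}$.

Let $t\ge1$. Given $w$ and everything that precedes the draw of $z^{t-1}$, the broadcast $x^t$ is such a Gaussian, with $(c,s)=(c_{t-1},s_{t-1})$. Summing over the at most $2^d$ permitted pairs and using (11), we obtain

$$
\begin{aligned}
\Pr[t\text{ is cheap},\ w\in W_t(x^t)]
&\le(2e\Gamma)^{d/2}\sum_{(c,s)}\int\Pr_w[w\in W_t(x)]\,\nu_{c,s}(x)\,dx\\
&\le NQ\Big(\frac{84\sqrt{2e\Gamma}\,2^B}{k}\Big)^d\\
&=NQ\Big(\frac{84\sqrt{2e}}{400}\Big)^d\le NQ\,2^{-d}.
\end{aligned}
$$

For $t=0$, the same final bound follows directly from (11). By a union bound over rounds, a key is read in some cheap round with probability at most $n2^{-d}\le1/20$.

**Step 3: adding the costs.** Suppose that no key is read in a cheap round, that the conclusions of Claim 2.2 hold, and that the algorithm succeeds. Then $\tau_1,\dots,\tau_k$ are distinct rounds and none of them is cheap. Hence

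$$
\sum_t\gamma_t>k\Gamma=4^{-B}k^3/400^2.
$$

For large $C$, this contradicts (2) together with $1/\rho\le2^{-B}K^{3/2}/C$. The probability of success is at most $1/20+1/20<1/4$. ∎

### A.4 Proof of Theorem 3.3

We first analyze difference clipping. Its iterates are $\tilde x^0=0$ and

$$
\tilde x^{t+1}=\tilde x^t-\eta\bar g_t+z^t,\qquad\bar g_t=\frac1N\sum_i\mathrm{clip}(\nabla f_i(\tilde x^t),3\sigma).
$$

Let $g_t=\nabla f(\tilde x^t)$ and $h_t=\min\{\|g_t\|,2\sigma\}$. We claim that

$$
\langle g_t,\bar g_t\rangle\ge\tfrac12h_t^2,\qquad\|\bar g_t\|\le\tfrac32h_t.\tag{12}
$$

If $\|g_t\|\le2\sigma$, no gradient is clipped and $\bar g_t=g_t$. Otherwise, nonexpansiveness of clipping gives $\|\bar g_t-\mathrm{clip}(g_t,3\sigma)\|\le\sigma$. Then $\langle g_t,\bar g_t\rangle\ge\|g_t\|(2\sigma-\sigma)\ge2\sigma^2$, and $\|\bar g_t\|\le3\sigma$. This proves (12).

By smoothness, (12) and $\eta=1/(5L)$,

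$$
\mathbb E[f(\tilde x^{t+1})\mid\tilde x^t]\le f(\tilde x^t)-\frac{h_t^2}{20L}+\frac{Lds^2}2.
$$

Summing over $t<T$ and using $LTds^2=\Delta$ gives $\sum_t\mathbb Eh_t^2\le30L\Delta$. Since $\sigma\ge\alpha$, the event $\|g_t\|>\alpha$ implies $h_t>\alpha$. For a uniformly random $t$, its probability is at most $30K/T\le1/10$. So difference clipping is $\alpha$-accurate.

Next, (12) and the Cauchy–Schwarz inequality bound the expected path length:

$$
\mathbb E\sum_{t<T}\|\tilde x^{t+1}-\tilde x^t\|\le\frac3{10L}\sqrt{30TL\Delta}+T\sqrt{ds^2}\le3\sqrt{\frac{T\Delta}L}=\frac R{10}.
$$

With probability at least $9/10$, all $\tilde x^t$ therefore have norm at most $R$.

Run Algorithm 1 with the same noise, and consider this event. If $\bar x^t=\tilde x^t$, then

$$
\|x_i^t\|\le\|\bar x^t-o^t\|+3\eta\sigma\le c.
$$

The clipping in (1) is then inactive, and $\bar x^{t+1}=o^t+a^t=\tilde x^{t+1}$. By induction, the two sequences coincide. Thus the output of Algorithm 1 has gradient norm at most $\alpha$ with probability at least $4/5$. Apart from $x^t$, its clients need only the index of $o^{t-1}$, which takes $Bd$ bits.

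Finally,

$$
\sum_t\gamma_t=\frac{T^2Lc^2}\Delta=O\Big(4^{-B}T^3+\frac{T^2\sigma^2}{L\Delta}\Big),
$$

which is (8). For difference clipping, the threshold is $3\eta\sigma$, so only the second term appears. ∎
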